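\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}
\title{A Short Proof That Baseline Covariates Interacted with Random Assignment Are Valid Instruments for Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trial randomizes the treatment but not the variables through which the treatment acts, so regression estimates of direct and mediator effects are exposed to unmeasured confounding. Small (2011) gave conditions under which products of baseline covariates and treatment assignment are valid instrumental variables, and two stage least squares is consistent, even though the effects differ between subjects. We give a shorter proof under the same conditions. First, one formula for the conditional mean of the outcome replaces all of the original covariance calculations, including those for the sensitivity analysis. Second, projecting this formula onto the instruments gives consistency directly, without general instrumental variable theory. It also shows that the linear model assumed for the baseline outcome is unnecessary. The conditioning device we use is familiar from the literature on random coefficient models.

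\medskip
\noindent Keywords: Causal Inference, Mediation Analysis, Two Stage Least Squares.
\end{abstract}

\section{Introduction}

Once a trial has shown that a treatment works, investigators usually want to know why. In the PROSPECT study (Bruce et al., 2004), an intervention in primary care lowered depression among elderly patients and also raised their use of antidepressants. How much of the benefit came from the medication? The regression method of Baron and Kenny (1986) answers such questions only if the mediator, here antidepressant use, is unconfounded, and randomizing the intervention does not ensure this.

Ten Have et al.\ (2007), Dunn and Bentall (2007) and Albert (2008) avoid that assumption by using covariates that predict how strongly the treatment moves the mediator. The products of these covariates with the assignment serve as instrumental variables (IVs). Small (2011) extended the method to effects that vary between subjects. His theorem is that, under three conditions, the products are uncorrelated with the structural error and two stage least squares consistently estimates the average direct and mediator effects. He also proved a version for sensitivity analysis. Ginestet, Emsley and Landau (2017) give a variant of the theorem, with rank conditions in place of Small's first condition. Zheng and Zhou (2015) and Faleh, Morelli and Brandt (2026) treat more general mean models by $g$-estimation, under an assumption that Small's conditions do not imply (see Section 5).

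This paper shortens both halves of the proof of Small's theorem. Validity of the instruments is reduced to one equation, and consistency to the linear projection of that equation. The tools are old, and the closest sources are these. Averaging a random coefficient equation given the instruments is the method of Wooldridge (1997, 2003); see also Heckman and Vytlacil (1998) and, for multisite trials, Reardon and Raudenbush (2013). That the outcome, with the effects subtracted, has a conditional mean free of the assignment is the basis of $g$-estimation (Robins, 1994; Zheng and Zhou, 2015), where robustness to the baseline outcome model is well known. Our contribution is only the proof assembled from these ideas. It is the shortest complete proof we know of under Small's own hypotheses.

Sections 2 and 3 fix the notation and the model, and Section 4 recalls the original argument. Section 5 proves the theorem, Section 6 covers the sensitivity analysis, and Section 7 concludes.

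\section{Setup and Notation}

The data are $N$ independent copies of $(Y,R,M,\X)$: an outcome, a zero-one treatment assignment, a mediator and a vector of baseline covariates. We omit the subject index. The outcome that would be seen under treatment $r$ and mediator level $m$ is $Y^{(r,m)}$, and $Y=Y^{(R,M)}$. Randomization means that $R$ is independent of the covariates and potential outcomes jointly, with $p=P(R=1)\in(0,1)$.

We write $E^*(V\mid\mathbf{W})$ for the linear predictor of $V$ from $\mathbf{W}$. This is the linear combination of the components of $\mathbf{W}$ that satisfies the normal equations $E[\mathbf{W}\{V-E^*(V\mid\mathbf{W})\}]=\mathbf{0}$. Two variables are orthogonal if their product has mean zero. All regressions include an intercept.

Small leaves moment conditions implicit. We take $\X$ and $M$ to have finite second moments, and $Y$, $\X Y$ and the coefficients in (\ref{model}) to have finite means. We remove redundant covariates, so that $\mathrm{Var}(\X)$ is nonsingular; this does not affect the effect estimates.

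\section{Model}

The potential outcomes follow Small's model,
\begin{equation}
Y^{(r,m)}=A+Br+Cm, \label{model}
\end{equation}
with coefficients that vary between subjects. In his notation $A$ is the baseline outcome $Y_i^{(0,0)}$, $B$ is the direct effect $\theta_{R_i}$ and $C$ is the mediator effect $\theta_{M_i}$. The targets are $\theta_R=E(B)$ and $\theta_M=E(C)$. Let $a(\X)$, $b(\X)$ and $c(\X)$ be the means of $A$, $B$ and $C$ given $\X$, and define the error
\begin{equation}
\epsilon=Y-a(\X)-b(\X)R-c(\X)M. \label{error}
\end{equation}
This is the error in Small's equation (8). When $b$ and $c$ are constant it is also the error in his equation (5). In both cases $c$ is affine, so $\epsilon$ has a finite mean.

\section{Review of the Original Argument}

Small expands $\epsilon$ into the three terms $\{B-b(\X)\}R$, $\{C-c(\X)\}M$ and $A-a(\X)$, and computes the covariance of each with a component of $R\X$. For the second term he conditions on $(R,\X)$. For the other two he factors out a moment of $R$. The three calculations are carried out for constant $b$ and $c$ (his Proposition 1) and again for affine $b$ and $c$ (his Proposition 2). He then assumes that $a(\X)$ is linear, writes down the linear predictor of $Y$, and obtains consistency from the general theory in Wooldridge (2002, Ch.\ 5).

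The instrument $R\X$ has to be carried through every step of those calculations, although its particular form is irrelevant. We leave it out and compute the conditional mean of $Y$.

\section{Instrumental Variables Approach}

Let $\bS$ be the vector with components $1,\X,R,R\X$, and abbreviate $E^*(V\mid\bS)$ to $\Pi V$. The components of $\bS$ are linearly independent, because both arms have positive probability and $\mathrm{Var}(\X)$ is nonsingular in each. Small's conditions are:
\begin{enumerate}
\item[(IV-A1)] $\Pi M\neq E^*(M\mid 1,\X,R)$.
\item[(IV-A2)] $b(\X)=\theta_R$ and $c(\X)=\theta_M$.
\item[(IV-A3)] $C$ and $M$ are independent given $(R,\X)$.
\end{enumerate}

\noindent\textbf{Proposition 1}: Under randomization and (IV-A3), $E(\epsilon\mid R,\X)=0$. Hence $\epsilon$ is uncorrelated with every function of $(R,\X)$ for which the covariance exists, in particular with the components of $R\X$.

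\medskip
\noindent\textbf{Proof}: Average $Y=A+BR+CM$ given $(R,\X)$. By randomization the means of $A,B,C$ are still $a(\X),b(\X),c(\X)$, and by (IV-A3) the mean of $CM$ factors. So
\begin{equation}
E(Y\mid R,\X)=a(\X)+b(\X)R+c(\X)E(M\mid R,\X), \label{key}
\end{equation}
which says that $E(\epsilon\mid R,\X)=0$. For $h=h(R,\X)$, iterated expectation gives $E(h\epsilon)=0=E(h)E(\epsilon)$. $\Box$

\medskip
Nothing was assumed about the form of $b$ and $c$, so this proves Small's Propositions 1 and 2 together.

The proof never conditions on $M$, and this matters. The ``no essential heterogeneity'' assumption of the $g$-estimation approach, as stated by Faleh et al.\ (2026, Assumption 3), requires $E(B\mid R,\X,M)=b(\X)$. Small's theorem allows the direct effect to be confounded with the mediator. For example, let $X$ be a fair zero-one variable, let $B$ be an independent fair sign, and put $A=0$, $C=1$ and $M=B+RX$. Then (IV-A1)--(IV-A3) hold, but $E(B\mid R,X,M)=B\neq 0=b(X)$.

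We turn to estimation. The first stage of two stage least squares regresses $M$ on $\bS$, giving fitted values $\hat M$. The second regresses $Y$ on $(1,\X,R,\hat M)$, giving coefficients $(\hat\alpha,\hat{\bbeta},\hat\theta_R,\hat\theta_M)$. Define $\alpha$ and $\bbeta$ by
\[
\alpha+\bbeta^T\X=E^*\{a(\X)\mid 1,\X\}.
\]
If $a$ is linear, as Small assumes, these are its coefficients. Under (IV-A2), equation (\ref{key}) says that $a(\X)=E(Y-\theta_RR-\theta_MM\mid R,\X)$, so $\bS a(\X)$ and $\bS\epsilon$ have finite means and the predictors used here exist.

\medskip
\noindent\textbf{Proposition 2}: Under randomization and (IV-A1)--(IV-A3), whether or not $a$ is linear, $(\hat\alpha,\hat{\bbeta},\hat\theta_R,\hat\theta_M)\to(\alpha,\bbeta,\theta_R,\theta_M)$ almost surely.

\medskip
\noindent\textbf{Proof}: The residual $a(\X)-\alpha-\bbeta^T\X$ is orthogonal to $1$ and $\X$. Since $R$ is independent of $\X$, it is orthogonal to $R$ and $R\X$ as well, so $\Pi a(\X)=\alpha+\bbeta^T\X$. By Proposition 1, $\Pi\epsilon=0$. Applying $\Pi$ to (\ref{error}) and using (IV-A2) gives
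\begin{equation}
\Pi Y=\alpha+\bbeta^T\X+\theta_RR+\theta_M\Pi M. \label{proj}
\end{equation}
Now $Y-\Pi Y$ is orthogonal to $\bS$, hence to $(1,\X,R,\Pi M)$. So the coefficients in (\ref{proj}) solve the population normal equations of the second stage. These equations are nonsingular: otherwise $\Pi M$ would be a linear combination of $(1,\X,R)$ and would equal $E^*(M\mid 1,\X,R)$, contrary to (IV-A1).

Both stages thus solve linear systems that are nonsingular in the population. The estimates are therefore a function of the sample means of $\bS\bS^T$, $\bS M$ and $\bS Y$ that is continuous at the population means. The strong law of large numbers finishes the proof. $\Box$

\medskip
This completes the proof of Small's theorem.

Small also suggests adjusting both stages for further baseline variables $\Z$ without interacting them with $R$. The same proof covers this, with no assumption on how $\Z$ modifies the effects. Append $\Z$ to $\bS$ and put $\mathbf{W}=(1,\X,\Z)$, supposing that $\mathbf{W}$ has finite second moments and linearly independent components and that $\Z Y$ has a finite mean. The span of $\bS$ is the orthogonal sum of the spans of $\mathbf{W}$ and $(R-p)(1,\X)$. The variable $T=Y-\theta_RR-\theta_MM$ has mean $a(\X)$ given $(R,\X)$, so it is orthogonal to the second span. Hence $\Pi T=E^*(T\mid\mathbf{W})$, which is (\ref{proj}) with an added linear term in $\Z$. Condition (IV-A1) says that the projection of $M$ on the second span is not a multiple of $R-p$, and this does not involve $\Z$. So the second stage is again nonsingular, and $(\hat\theta_R,\hat\theta_M)$ is consistent.

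\subsection{Implication for the PROSPECT study}

Small's analysis of PROSPECT uses two covariates, one of them a five-level ordinal score of baseline antidepressant use entered linearly. It estimates the direct effect as $-0.94$ and the mediator effect as $-2.87$ points on the Hamilton scale. By Proposition 2, the large sample justification for these estimates does not require the mean baseline outcome to be linear in that score.

\section{Sensitivity Analysis}

To examine departures from (IV-A2), Small supposes that
\begin{equation}
b(\X)=\theta_R+\btau_R^T(\X-E\X),\qquad c(\X)=\theta_M+\btau_M^T(\X-E\X) \label{sens}
\end{equation}
for specified vectors $\btau_R$ and $\btau_M$, and uses the adjusted response
\[
Y_\tau=Y-(R\btau_R+M\btau_M)^T(\X-E\X).
\]
Proposition 1 already shows that the instruments are valid in this model. Consistency needs no new argument either.

\medskip
\noindent\textbf{Proposition 3}: Assume randomization, (IV-A1), (IV-A3) and (\ref{sens}), and let $\X Y_\tau$ have a finite mean. Then the conclusion of Proposition 2 holds for two stage least squares with response $Y_\tau$.

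\medskip
\noindent\textbf{Proof}: The response $Y_\tau$ follows model (\ref{model}) with $B-\btau_R^T(\X-E\X)$ and $C-\btau_M^T(\X-E\X)$ in place of $B$ and $C$. These coefficients satisfy (IV-A2), with the same $\theta_R$ and $\theta_M$. Subtracting functions of $\X$ preserves randomization and (IV-A3), so Proposition 2 applies. $\Box$

\medskip
In practice $E\X$ is replaced by the sample mean $\bar{\X}$. This adds a multiple of $R$ and a multiple of $M$ to the response. It shifts $\hat\theta_R$ and $\hat\theta_M$ by exactly $\btau_R^T(\bar{\X}-E\X)$ and $\btau_M^T(\bar{\X}-E\X)$, and both shifts tend to zero.

\section{Discussion}

Equation (\ref{key}) gives the validity of the instruments, and its projection (\ref{proj}) gives consistency. Beyond these, the proof needs only the normal equations and the law of large numbers.

The proof also isolates the role of (IV-A3). Without that condition, the same calculation gives
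\[
E(\epsilon\mid R,\X)=\mathrm{Cov}(C,M\mid R,\X).
\]
So $E(\epsilon\mid R,\X)=0$ if and only if this covariance vanishes. For consistency of $(\hat\theta_R,\hat\theta_M)$ under (IV-A1) and (IV-A2), it is enough that the covariance be the same in both arms, since it is then a function of $\X$ and can be absorbed into $a(\X)$. Conditions of this kind are due to Wooldridge (2003) and, as ``no compliance-effect covariance,'' to Reardon and Raudenbush (2013).

We have not treated standard errors, which are separate from the theorem. The homoskedastic formula should be used with care, because Small's additional assumptions (AA-1) and (AA-2) do not make the error variance constant. If $A$ and $B$ are independent standard normal variables, independent of $\X$, and $C$ is constant, then those assumptions hold but $\mathrm{Var}(\epsilon\mid R,\X)=1+R$.

\section*{References}
\begin{description}
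\item Albert, J.M. (2008). Mediation analysis via potential outcomes models. \textit{Statistics in Medicine}, 27, 1282--1304.
\item Baron, R.M. and Kenny, D.A. (1986). The moderator-mediator variable distinction in social psychological research. \textit{Journal of Personality and Social Psychology}, 51, 1173--1182.
\item Bruce, M., Ten Have, T.R., Reynolds, C. et al. (2004). Report of the PROSPECT study. \textit{Journal of the American Medical Association}, 291, 1081--1091.
\item Dunn, G. and Bentall, R. (2007). Modelling treatment-effect heterogeneity in randomized controlled trials of complex interventions (psychological treatments). \textit{Statistics in Medicine}, 26, 4719--4745.
\item Faleh, R., Morelli, S. and Brandt, H. (2026). Representation learning for semiparametric causal mediation analysis under no essential heterogeneity. arXiv:2607.10540.
\item Ginestet, C.E., Emsley, R. and Landau, S. (2017). Stein-like estimators for causal mediation analysis in randomized trials. arXiv:1707.01723.
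\item Heckman, J. and Vytlacil, E. (1998). Instrumental variables methods for the correlated random coefficient model. \textit{Journal of Human Resources}, 33, 974--987.
\item Reardon, S.F. and Raudenbush, S.W. (2013). Under what assumptions do site-by-treatment instruments identify average causal effects? \textit{Sociological Methods and Research}, 42, 143--163.
\item Robins, J.M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \textit{Communications in Statistics: Theory and Methods}, 23, 2379--2412.
\item Small, D.S. (2011). Mediation analysis without sequential ignorability: using baseline covariates interacted with random assignment as instrumental variables. arXiv:1109.1070.
\item Ten Have, T.R., Joffe, M.M., Lynch, K.G., Brown, G.K., Maisto, S.A. and Beck, A.T. (2007). Causal mediation analyses with rank preserving models. \textit{Biometrics}, 63, 926--934.
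\item Wooldridge, J.M. (1997). On two stage least squares estimation of the average treatment effect in a random coefficient model. \textit{Economics Letters}, 56, 129--133.
\item Wooldridge, J.M. (2002). \textit{Econometric Analysis of Cross Section and Panel Data}. MIT Press, Cambridge.
\item Wooldridge, J.M. (2003). Further results on instrumental variables estimation of average treatment effects in the correlated random coefficient model. \textit{Economics Letters}, 79, 185--191.
\item Zheng, C. and Zhou, X.-H. (2015). Causal mediation analysis in the multilevel intervention and multicomponent mediator case. \textit{Journal of the Royal Statistical Society, Series B}, 77, 581--615.
\end{description}

\end{document}
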